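# ON THE SOLUTION OF NONMONOTONE EQUATIONS WITH A HÖLDER CONTINUOUS TERM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Newton-like iterations such as

$$z_{n+1}=z_n-A^{-1}(F(z_n)+G(z_n)),\quad n=0,1,2,\ldots \tag{1}$$

are the usual tool for the equation

$$F(x)+G(x)=0,\quad x\in\bar U(z^0,R), \tag{2}$$

when $G$ has no derivative. In this paper $\bar U(z^0,R)$ is a closed ball of a real Hilbert space $X$, the operators $F,G$ take values in a Banach space, and $A$ is a linear isomorphism of $X$ onto that space. We put $f=A^{-1}(F+G)$ and suppose that, for $r\le R$ and $x,y\in\bar U(z^0,r)$,

$$\langle f(x)-f(y),x-y\rangle\ge-\gamma\|f(x)-f(y)\|\,\|x-y\|, \tag{3}$$

$$\|f(x)-f(y)\|\le L\|x-y\|^p, \tag{4}$$

$$\|f(x)-f(y)\|\ge m(r)\|x-y\|. \tag{5}$$

In these conditions

(a) $0\le\gamma<1$, so the angle between the two increments may be obtuse but stays away from $\pi$;

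(b) $0<p\le1$, and $L$ is arbitrary;

(c) $m$ is positive, continuous and nonincreasing on $[0,R]$.

Iteration (1), also with variable $A$, was studied in Banach spaces by Zincenko [16], Zabrejko and Nguen [15], Chen and Yamamoto [8], and Argyros [2]. To cover more equations, Argyros bounds the increments of $G$ by a function $B_3(r,\|x-y\|)$. However, he takes $B_3$ linear in its second variable, and his criterion forces its slope to be less than one. We ask what remains true when this bound is neither linear nor small.

Two cases are classical.

If $\gamma=0$, the theorem of Minty [13] and Browder [6] applies: $I+G$ is onto for every continuous monotone $G:X\to X$. Comonotone operators [4] reduce to this case by a linear transformation of the graph.

If $p=1$, the method of continuity applies for every $\gamma<1$; see [7] for a recent formulation. Its steps shrink as the Lipschitz constant grows, and it gives nothing for $p<1$.

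Obtuse angle conditions have also been studied in finite dimensions [12], where invariance of domain is available. We know of no general solvability theorem in infinite dimensions for $\gamma>0$ and $p<1$.

Set

$$\sigma=\sqrt{1-\gamma^2},\qquad p(\gamma)=\frac{1-\sigma}{1+\sigma}. \tag{6}$$

We prove two results.

**The Minty–Browder theorem extends to every angle less than $\pi$ if the operator is Hölder continuous with exponent $p>p(\gamma)$.** For instance, $p=1/2$ allows angles up to $160^\circ$. Under (3)–(5) and $p>p(\gamma)$, Theorem 1 gives an existence criterion for (2), a convergence domain, and an iteration that uses only values of $f$. Its cost is polynomial in the inverse accuracy and independent of the dimension.

**For small Hölder exponents the theorem fails at every obtuse angle.** For each $\gamma>0$, Theorem 2 gives a bounded Hölder continuous $G$ on $\ell^2$ which satisfies (3) and for which $I+G$ is not onto. Thus $\pi/2$ is the exact limit of the Minty–Browder theorem for continuous operators.

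Consequently, for $0<\gamma<1$ there is a critical Hölder exponent for solvability, and it lies in $(0,p(\gamma)]$. We do not determine its exact value. We also make no claim that the constants in our iteration are of practical size.

We close with applications to fixed points and to a problem of Nirenberg, and with an example outside the scope of [2].

## 2. Convergence Results

Expanding the square shows that (3) is equivalent to

$$\|f(x)-f(y)+\lambda(x-y)\|\ge\sigma\lambda\|x-y\|\quad\text{for all }\lambda>0. \tag{7}$$

In particular, (3) passes from $f$ to $f+\lambda I$ for $\lambda>0$.

Throughout this section (3)–(5) hold and $p>p(\gamma)$. With $\nu=(1-\sigma)/(2\sigma)$, the last inequality reads $\nu(1-p)<p$. We can therefore fix $\tau\in(0,1/3]$, depending only on $\gamma$ and $p$, such that the numbers

$$q=1+\nu\tau+2\tau^2/\sigma^2,\qquad Q=q+\tau^2$$

satisfy

$$Q\le5/4,\qquad Q^{1-p}(1-\tau)^p<1. \tag{8}$$

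We also use the constants

$$\beta=\frac1q-\frac1Q,\quad m_0=m(R),\quad M=\frac{328}{\sigma\tau m_0},\quad \lambda_j=\frac{m_0}{8}(1-\tau)^{-j},$$

and the operators $f_j=f+\lambda_jI$, $j\ge0$.

As in Minty's work, the first step rests on Kirszbraun's theorem [11]: a Lipschitz map from a subset of $X$ into $X$ extends to $X$ with the same constant.

**Proposition 1.** *For each $j$ there is a bijection $\Phi:X\to X$ such that $\Phi\circ f_{j+1}=f_j$ and, for all $y,y'\in X$,*

$$\|\Phi y-\Phi y'\|\ge\tfrac14\|y-y'\|,\qquad \langle\Phi y-\Phi y',y-y'\rangle\ge q^{-1}\|\Phi y-\Phi y'\|^2. \tag{9}$$

*Proof.* For $x,x'\in\bar U(z^0,R)$ put $a=f(x)-f(x')$, $u=\lambda_{j+1}(x-x')$ and $w=a+u$. The increments of $f_{j+1}$ and $f_j$ are $w$ and $w-\tau u$. By (7), $\|u\|\le\|w\|/\sigma$. Since $2\sqrt{\nu(1+\nu)}=(1+2\nu)\gamma$, condition (3) gives

$$\langle w,u\rangle+\nu\|w\|^2=\nu\|a\|^2+(1+2\nu)\langle a,u\rangle+(1+\nu)\|u\|^2\ge0 .$$

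Hence

$$\|\tfrac14w-\tau u\|^2\le\Big(\frac1{16}+\frac{q-1}{2}\Big)\|w\|^2\le(q-\tfrac34)^2\|w\|^2 .$$

So $f_j\circ f_{j+1}^{-1}-\frac34I$ has Lipschitz constant at most $q-\frac34\le\frac12$ on the range of $f_{j+1}$. Extend it to a map $T$ on $X$ with the same bound, and let $\Phi=\frac34I+T$.

The contraction principle shows that $\Phi$ is bijective, and the first inequality in (9) is clear. The map $\Phi-\frac q2I$ has Lipschitz constant at most $(q-\frac34)+(\frac34-\frac q2)=\frac q2$. This is the second inequality. ∎

We now define the basic step. Given $d>0$, put $d_j=dQ^{-j}$. Let $k\ge0$ be the least integer with

$$L(4d_k/\lambda_k)^p\le d_k. \tag{10}$$

By (8), $d_j^{1-p}\lambda_j^p$ grows geometrically, so $k$ exists.

For $\|f_j(x)-b\|\le4d_j$ we define $S_j(x,b)$ by descending recursion. At level $k$ we take one damped step of type (1):

$$S_k(x,b)=x-\lambda_k^{-1}(f_k(x)-b). \tag{11}$$

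For $j<k$ we start from $x_0=x$, $y_0=f_{j+1}(x)$, and compute

$$r_i=f_j(x_i)-b,\qquad y_{i+1}=y_i-\beta r_i,\qquad x_{i+1}=S_{j+1}(x_i,y_{i+1}). \tag{12}$$

The value $S_j(x,b)$ is the first $x_i$ with $\|r_i\|\le d_j$. Lastly,

$$S(z,b,d)=S_0(z,b+\lambda_0z).$$

**Proposition 2.** *Let $\|f(z)-b\|\le4d$ and $\bar U(z,Md)\subset\bar U(z^0,R)$. Then $z'=S(z,b,d)$ is well defined and*

$$\|f(z')-b\|\le\tfrac{12}{7}d.$$

*Its computation stays in $\bar U(z,Md)$ and takes at most $(16/\beta)^{2k}$ steps (11).*

*Proof.* Put $e_j=41d_j/(\sigma\tau\lambda_j)$. Then $e_0=Md$ and $(1+\tau)e_{j+1}\le e_j$. We prove the following by descending induction on $j$. If $\|f_j(x)-b\|\le4d_j$ and $\bar U(x,e_j)\subset\bar U(z^0,R)$, then the computation of $S_j(x,b)$ stays in $\bar U(x,e_j)$ and ends with a residual of norm at most $d_j$.

For $j=k$ the step has length at most $4d_k/\lambda_k\le e_k$. The new residual is $f(S_k(x,b))-f(x)$, so (4) and (10) apply.

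Let $j<k$, and put $y^*=\Phi^{-1}b$, with $\Phi$ from Proposition 1. We show that, as long as (12) runs,

$$\|f_{j+1}(x_i)-y_i\|\le d_{j+1},\qquad\|y_i-y^*\|\le16d_j\le20d_{j+1}. \tag{13}$$

For $i=0$ this follows from (9).

Suppose that (13) holds and $\|r_i\|>d_j$. Then $\|f_{j+1}(x_i)-f_{j+1}(x)\|\le41d_{j+1}$, and (7) gives $\|x_i-x\|\le\tau e_{j+1}$. Hence $\bar U(x_i,e_{j+1})\subset\bar U(x,e_j)$. Since $\Phi$ is $q$-Lipschitz and $\beta q\le\tau^2$,

$$\beta\|r_i\|\le21\beta q\,d_{j+1}\le3d_{j+1}.$$

The induction hypothesis therefore applies to $S_{j+1}(x_i,y_{i+1})$ and gives the first part of (13) for $i+1$. By (9),

$$\langle r_i,y_i-y^*\rangle\ge q^{-1}\|r_i\|^2-d_{j+1}\|r_i\|\ge\beta\|r_i\|^2,$$

and so

$$\|y_{i+1}-y^*\|^2\le\|y_i-y^*\|^2-\beta^2d_j^2 .$$

This proves the second part of (13). It also shows that (12) stops after at most $(16/\beta)^2$ calls of $S_{j+1}$, which completes the induction.

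For $j=0$ we obtain $\|f_0(z')-f_0(z)\|\le5d$. By (5), $7\lambda_0\|z'-z\|\le5d$. Therefore

$$\|f(z')-b\|\le d+\lambda_0\|z'-z\|\le12d/7.\qquad∎$$

In the spirit of [8] and [2], we introduce the function and the convergence domain

$$v(r)=\int_r^Rm(t)\,dt,\qquad D=\{z\in\bar U(z^0,R):\|f(z)\|<v(\|z-z^0\|)\}.$$

**Theorem 1.** *Let $X$ be a real Hilbert space, and let (3)–(5) hold with $p>p(\gamma)$.*

(i) *If $\|f(z^0)\|\le v(0)$, or if $D\ne\emptyset$, then (2) has exactly one solution $x^*$ in $\bar U(z^0,R)$.*

(ii) *Let $z_0\in D$ and $a=\|f(z_0)\|>0$. Define $R'<R$ by $v(R')=v(\|z_0-z^0\|)-a$. Choose $0<\theta\le1/7$ with $\theta aM\le R-R'$. Then the iteration*

$$z_{n+1}=S\big(z_n,\ (1-\theta)^{n+1}f(z_0),\ \tfrac12\theta(1-\theta)^na\big) \tag{14}$$

*is well defined, evaluates $f$ only in $\bar U(z^0,R)$, and satisfies*

$$\|z_n-x^*\|\le\frac{(1+\theta)a}{m_0}(1-\theta)^n. \tag{15}$$

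(iii) *Iteration (14) reaches accuracy $\varepsilon\in(0,1)$ after at most $C\varepsilon^{-c}$ evaluations of $f$. Here $c$ depends only on $\gamma,p$, and $C$ only on $\gamma,p,L,m_0,a,\theta$.*

*Proof.* By (4) and (5), $f$ is injective and has closed range.

It is also open on the open ball $U(z^0,R)$. Indeed, suppose $\|z-z^0\|+2Md\le R$ and $\|f(z)-b\|\le4d$. Applying Proposition 2 successively with $d,\frac37d,(\frac37)^2d,\ldots$ produces a solution of $f(x)=b$ in $\bar U(z,2Md)$.

Let $z_0\in D$, with $a$ and $R'$ as in (ii); the case $a=0$ is trivial. Put $x(s)=f^{-1}((1-s)f(z_0))$ on the largest interval in $[0,1]$ which contains $0$ and on which this point exists in $U(z^0,R)$. By (5), $x(s)$ is Lipschitz, and $\varrho(s)=\|x(s)-z^0\|$ satisfies $m(\varrho)|\varrho'|\le a$ almost everywhere. Hence $v(\varrho(s))\ge v(\varrho(0))-a$, that is, $\varrho(s)\le R'$.

The interval is therefore closed, and by openness it equals $[0,1]$. So $x^*=x(1)$ solves (2). If $\|f(z^0)\|=v(0)$, apply this to $f-tf(z^0)$, let $t\downarrow0$, and use that the range is closed. This proves (i).

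Put $b_n=(1-\theta)^nf(z_0)$ and $\varepsilon_n=\theta(1-\theta)^na$. Assume $\|f(z_n)-b_n\|\le\varepsilon_n$, which is true for $n=0$. Since $f^{-1}(b_n)\in\bar U(z^0,R')$,

$$\|z_n-z^0\|+\tfrac12M\varepsilon_n\le R'+\varepsilon_n/m_0+\tfrac12M\varepsilon_n\le R.$$

Also $\|f(z_n)-b_{n+1}\|\le2\varepsilon_n$. Proposition 2 gives

$$\|f(z_{n+1})-b_{n+1}\|\le\tfrac67\varepsilon_n\le\varepsilon_{n+1}.$$

Now (15) follows from (5).

By (8) and (10), $k\le C_1+c_1\log^+(1/d)$, where $c_1$ depends only on $\gamma,p$ and $C_1$ only on $\gamma,p,L,m_0$. Each step (11) needs one new value of $f$. Summing the bound of Proposition 2 over the steps (14) gives (iii). ∎

On a ball on which the majorant $\alpha$ of [2] has negative derivative, the hypotheses of [2] imply (3)–(5) with $A=A(z^0)$, $\gamma=0$, $p=1$ and $m=-\alpha'$. The condition $\|f(z^0)\|\le v(0)$ then becomes the criterion $\alpha(R)\le0$ of that paper.

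**Corollary.** *Let $G:X\to X$ satisfy (3) on $X$ and be locally Hölder continuous with exponent $p>p(\gamma)$. Then $\lambda I+G$ is a bijection of $X$ for every $\lambda>0$, and its inverse is Lipschitz with constant $1/(\sigma\lambda)$.*

*Proof.* By (7), $\lambda I+G$ is injective, has closed range, and satisfies (3) and (5) with $m=\sigma\lambda$. Theorem 1, applied to $\lambda I+G-b$ on small balls, shows that the range is open. ∎

## 3. Failure for Small Exponents

In this section we write $|x|$ for the norm, put $\hat x=x/|x|$, and start the notation afresh.

**Theorem 2.** *Let $X$ be a separable infinite-dimensional real Hilbert space, and let $0<\gamma<1$. There is a map $G:X\to X$, Hölder continuous on $X$ with some positive exponent depending on $\gamma$, such that*

$$\langle G(x)-G(y),x-y\rangle\ge-\gamma|G(x)-G(y)|\,|x-y|\quad(x,y\in X), \tag{16}$$

*$\frac12\le|G|\le1$, and $G(x)=\hat x$ for $|x|\ge\frac14$. In particular, $|x+G(x)|\ge\frac14$ for all $x$.*

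The map $\hat x$ is monotone and has no zero, but it jumps at the origin. We shall replace this jump by slightly smaller jumps along a curved submanifold, and repeat the operation on ever smaller scales. The curvature allows us to insert a retraction onto a sphere, which restores the lost length without violating (16). The angle errors of different scales do not add up, because the submanifold is defined by a map whose derivative is a multiple of a coisometry. Such quadratic maps, built from Clifford systems, come from the theory of harmonic morphisms [3].

We may assume $\gamma\le1/2$. We first choose a small $\eta>0$, depending on $\gamma$, and put

$$\kappa=\eta^4,\qquad r_1=\eta\kappa,\qquad r_0=r_1e^{-1/\kappa}.$$

A second small number $\rho\in(0,1)$ is chosen afterwards. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. For two points $x,x'$ we write $h=x-x'$ and $\Delta\phi=\phi(x)-\phi(x')$. The pair is called *central* if $|x|,|x'|\le\kappa$.

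**The space.** Let $V=X$. Let $H_0=\bigoplus_{j\ge0}\bigwedge^jV$ be the Hilbert exterior algebra, with unit $e$, so that $V\subset H_0$. Let $H_1$ be the complexification of $H_0$, regarded as a real Hilbert space, and let $H_+$ and $H_-$ be its even and odd parts. Put

$$H=H_0\oplus H_1,\qquad W=H\ominus V.$$

Components are denoted by $x_0,x_1,x_\pm,x_V,x_W$, and orthogonal projections by $\Pi_1,\Pi_V,\Pi_W$.

For $n\in V$ let $P_n$ be exterior multiplication by $n$ plus its adjoint, acting on both summands of $H$. This operator is self-adjoint, depends linearly on $n$, is complex linear on $H_1$, and interchanges $H_+$ and $H_-$. Moreover,

$$P_n^2=|n|^2I,\qquad P_ne=n.$$

Define $E_z:V\to H$ by $E_zn=P_nz$. Then $E_z^*z'=E_{z'}^*z$, and $U_z=E_z/|z|$ is an isometry for $z\ne0$.

For $z$ near $e$ put $K_z=U_z\Pi_V+(I-U_zU_z^*)\Pi_W$. We have $K_e=I$, and $K_z^*K_z$ is the identity on $V$. Hence $K_z(K_z^*K_z)^{-1/2}$ is an orthogonal operator which extends $U_z$ and depends smoothly on $z$.

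Let $\psi,\psi_1$ be piecewise linear functions of $|x|$: the first falls from $1$ to $0$ on $[2,3]$, the second rises from $0$ to $1$ on $[1/\eta,2/\eta]$, and both are constant elsewhere. Denote by $\Omega_x$ the above orthogonal operator at $z=e+\eta\psi(x)x$. Then $x\mapsto\Omega_x$ is $C\eta$-Lipschitz, and $\Omega_x=I$ if $x=0$ or $|x|\ge3$.

**A change of variable.** By Benyamini and Sternfeld [5], the unit ball of an infinite-dimensional normed space admits a Lipschitz retraction onto its sphere. We can thus fix a Lipschitz map $B:H_+\to H_+$ with $|B|=1$ and $B(\xi)=\hat\xi$ for $|\xi|\ge1$.

Let $t(x)$ be $\kappa\log(|x|/r_0)$ truncated to $[0,1]$. So $t=0$ for $|x|\le r_0$, and $t=1$ for $|x|\ge r_1$. Put

$$J_t(x_++x_-)=tx_++(t+i(1-t))x_-,\qquad\Lambda=\Pi_W+\rho\Pi_V,$$

$$c(x)=J_{t(x)}x_1+\kappa r_0(1-t(x))B(x_+/r_0),$$

$$Z(x)=x_0+c(x)+\tfrac\eta2\psi(x)E_x^*x+\psi_1(x)\Lambda\hat x.$$

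Write $w(x)=Z(x)_V$. If $|x|,|x'|\le2$ and $\bar x=(x+x')/2$, we have the exact identity

$$\Delta w=E_{e+\eta\bar x}^*\,h. \tag{17}$$

**Proposition 3.** (i) *For every pair there is $t\in[0,1]$ such that*

$$\Delta Z=h_0+\Delta c+O(\eta|h|),\qquad\Delta c=J_th_1+O(\kappa|h|).$$

*If the pair is not central, then $\Delta Z=h+O(\eta|h|)$.*

(ii) *We have $|Z(x)|\ge|x|-C\eta$. There is $\epsilon\in(0,1/2)$, independent of $\rho$, such that $|Z|\ge2\epsilon$ on $H$.*

(iii) *Let $t\in[0,1]$, $y\in V$, $\frac14\le|y|\le1$, and $S=J_t+\eta P_y$. Then, for $z\in H_1$,*

$$|Sz|\ge C^{-1}\eta^2|z|,\qquad\langle Sz,z\rangle\ge-4\eta|Sz|\,|z|.$$

*Proof.* (i) The last two terms of $Z$ are $C\eta$-Lipschitz, and the second term of $c$ is $C\kappa$-Lipschitz. If $|x|\ge|x'|$, then $|\Delta t|\,|x'|\le\kappa|h|$. This gives both formulas.

The map $c(x)-x_1$ is $O(\eta\kappa)$ and vanishes for $|x|\ge\eta\kappa$. For a noncentral pair, either its increment vanishes or $|h|\ge\kappa/2$. The last assertion follows.

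(ii) The first bound follows from $\langle x,\Lambda\hat x\rangle\ge0$. It remains to treat $|x|\le1$.

We have $E_{x_+}^*x_+=0$, so the definition of $c$ gives $|Z(x_+)|\ge\kappa r_0$. Put $s=|x-x_+|$. The component of $Z(x)$ in $H_0\oplus H_-$ has norm at least $s/\sqrt2-C\eta s\ge s/2$. Since $Z$ is $C$-Lipschitz,

$$|Z(x)|\ge\max\{s/2,\ \kappa r_0-Cs\},$$

which is bounded away from zero.

(iii) If $t\ge1/2$, then $\langle Sz,z\rangle\ge(\frac12-\eta)|z|^2$, which suffices.

Let $t<1/2$ and $s=\eta|y|$. Identify $H_-$ with $H_+$ by $P_y/|y|$. For $z=(a,b)$, the operator $S_0=S-tI$ is given by

$$S_0z=(a',b')=(sb,\ sa+i(1-t)b).$$

Solving for $a,b$ gives $|z|\le C\eta^{-2}|S_0z|$. Also

$$\langle S_0z,z\rangle=2s\langle a,b\rangle=\frac{2s}{1-t}\langle b',ia\rangle\ge-4\eta|S_0z|\,|z|.$$

Adding $tz$ does not increase the angle with $z$, and $|S_0z+tz|\ge\sqrt{1-16\eta^2}\,|S_0z|$. ∎

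**The recursion.** Each $Z\in H$ has a unique representation

$$Z=\Lambda g+\mu g,\qquad|g|\le1,\quad\mu\ge0,\quad\mu(1-|g|)=0. \tag{18}$$

Namely, $\mu$ is the least nonnegative number with $|(\Lambda+\mu)^{-1}Z|\le1$. The last three conditions in (18) imply $\langle\Delta g,\Delta(\mu g)\rangle\ge0$. So $g$ is a $\rho^{-1}$-Lipschitz function of $Z$. Put

$$u=g_W=\frac{Z_W}{1+\mu},\qquad v=\rho g_V,\qquad\chi=\sqrt{1-|u|^2}.$$

We shall use that

$$\mu,\ u,\ \chi\ \text{ are }C\text{-Lipschitz functions of }Z\text{ on }\{|Z_W|\le4/5\}. \tag{19}$$

Indeed, on this set $\mu$ is the least nonnegative number with

$$(\rho+\mu)\sqrt{1-|Z_W|^2/(1+\mu)^2}\ge|Z_V|.$$

The left side has derivative at least $3/5$ in $\mu$, and derivative of modulus at most $4/3$ in $|Z_W|$.

From now on these quantities are evaluated at $Z(x)$. Put $\theta=1-\epsilon^2/2$. Let $\zeta$ be the function of $|u|$ which equals $\theta$ on $[0,\frac12]$, vanishes on $[\frac34,1]$, and is linear in between.

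Let $\mathcal N$ be the set of all maps $N:V\to V$, continuous or not, which satisfy (16), $\frac12\le|N|\le1$, and $N(x)=\hat x$ for $|x|\ge2/\eta$. It is complete in the uniform metric. It is nonempty, since it contains $\hat x$ with any unit vector as its value at $0$. For $N\in\mathcal N$ and $x\in H$ define

$$n=N\Big(\frac{2w(x)}{\eta\rho^2}\Big),\qquad y=(1-\zeta)g_V+\zeta\chi n,\qquad(\mathcal RN)(x)=\Omega_x(u+y). \tag{20}$$

Note that $n=\hat w$ whenever $|w|\ge\rho^2$. Through a fixed linear isometry of $H$ onto $V$, we regard $\mathcal RN$ as a map on $V$.

**Proposition 4.** *If $\eta$, and then $\rho$, are small enough, then $\mathcal R$ maps $\mathcal N$ into itself.*

*Proof.* Write $G=\mathcal RN$.

*Step 1: the size of $G$.* Since $|y|\le\chi$, we have $|G|\le1$. If $\mu>0$ and $\zeta>0$, then $g_V=\chi\hat w$ and $|w|\ge\rho\chi\ge\rho/2$, so $n=\hat w$. Hence

$$\mu>0\quad\Longrightarrow\quad y=g_V,\quad G=\Omega_xg,\quad|G|=1. \tag{21}$$

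For $|x|\ge2/\eta$ we have $Z=\Lambda\hat x+|x|\hat x$, and therefore $G=\hat x$.

The bound $|G|\ge\frac12$ is clear if $|u|\ge\frac12$. Suppose $|u|<\frac12$, so that $\zeta=\theta$. If $|w|\ge\rho^2$, then $g_V$ is a positive multiple of $n$, so $|y|\ge\theta\chi$ and $|G|\ge\theta$.

If $|w|<\rho^2$, then $\mu=0$, $|g_V|\le\rho\le\chi/2$ and $|u|=|Z_W|\ge\epsilon$. Thus $|y|\ge(\theta-\frac12)\chi$, and

$$|G|^2\ge\epsilon^2+\tfrac14(1-\epsilon^2)^3\ge\tfrac14 .$$

It remains to prove (16). For a projection $\Pi$ write $\Pi^x=\Omega_x\Pi\Omega_x^*$. This is a $C\eta$-Lipschitz function of $x$.

*Step 2: two estimates for central pairs.* On the ball $|x|\le\kappa$, the functions $Z$, $\mu$ and $\Omega_x-I$ are $O(\kappa)$ and $C$-Lipschitz, by (19). Hence the functions

$$\Pi_1^xG-c=\Big(\frac{\Omega_x}{1+\mu}-I\Big)c,\qquad\Omega_xu-Z_W=\Big(\frac{\Omega_x}{1+\mu}-I\Big)Z_W$$

are $C\kappa$-Lipschitz there. The first of them gives

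$$\Delta c=\Pi_1^x\Delta G+O(\eta|h|). \tag{22}$$

The $H_1$-component of $\Omega_xy$ is $\eta P_yx_1/|e+\eta x|$. Also $|\Delta y|\le|\Delta G|+C\eta|h|$, because $y=\Pi_V\Omega_x^*G$. Using the second function and Proposition 3(i), we obtain

$$\Pi_1\Delta G=Sh_1+O\big(\kappa(|h|+|\Delta G|)\big),\qquad S=J_t+\eta P_{y(x)}.$$

Here $|y(x)|\ge\frac14$, since $|G|\ge\frac12$ and $u=O(\kappa)$.

Suppose $|h_1|\ge\eta|h|$. Proposition 3(iii) and $\kappa=\eta^4$ give $\kappa|h|\le C\eta|Sh_1|$. It follows that $|Sh_1|\le2|\Delta G|$ and that the error term above is $O(\eta|\Delta G|)$. Therefore

$$\langle\Delta G,h_1\rangle\ge-C\eta|\Delta G|\,|h|. \tag{23}$$

If $|h_1|<\eta|h|$, then (23) is trivial.

*Step 3: pairs for which $y=g_V$ at both points, or $|\Delta v|\le\eta|h|$.* In the first case $\Omega_xv=\rho\Pi_V^xG$ at both points. In the second, $\Delta(\Omega v)=O(\eta|h|)$. Either way,

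$$\langle\Delta G,\Delta(\Omega v)\rangle\ge-C\eta|\Delta G|\,|h|.$$

By (18) and (21),

$$\Omega_xZ=\Pi_W^xG+\Omega_xv+\mu G,\qquad\langle\Delta G,\Delta(\mu G)\rangle\ge0.$$

Since $(\Omega_x-I)Z$ is $C\eta$-Lipschitz on $H$, we conclude that

$$\langle\Delta G,\Delta Z\rangle\ge|\Pi_W^x\Delta G|^2-C\eta|\Delta G|\,|h|. \tag{24}$$

For a noncentral pair, Proposition 3(i) now gives $\langle\Delta G,h\rangle\ge-C\eta|\Delta G|\,|h|$. For a central pair, Proposition 3(i), (22) and (24) give

$$\langle\Delta G,h_0\rangle\ge|\Pi_W^x\Delta G|^2-|\Pi_1^x\Delta G|^2-C\eta|\Delta G|\,|h|.$$

The difference of squares is nonnegative because $H_1\subset W$. Adding (23), we reach the same bound as for noncentral pairs. We fix $\eta$ so small that $C\eta\le\gamma$, and (16) follows.

*Step 4: the remaining pairs.* Now $|\Delta v|>\eta|h|$, and we may assume that $y\ne g_V$ at $x'$. Then $\mu(x')=0$, $|Z(x')_W|<\frac34$, $|w(x')|\le\rho$ and $|h|\le2\rho/\eta$. For small $\rho$, both points satisfy $|Z_W|\le\frac45$ and $|Z|\le1$. By Proposition 3(ii), they have norm at most $2$. So (17) and (19) apply.

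Put $\ell=|e+\eta\bar x|\in[\frac12,2]$ and $U=U_{e+\eta\bar x}$. With $\zeta,\chi$ evaluated at $x$,

$$\Delta w=\ell U^*h,\qquad\Delta G=\zeta\chi\,U\Delta n+\frac{1-\zeta}{\rho}\,U\Delta v+O(|h|). \tag{25}$$

Recall that $1-\zeta\ge\epsilon^2/2$, and that $\epsilon$ does not depend on $\rho$.

Suppose first that $\mu(x)=0$, so that $\Delta v=\Delta w$. Put

$$a=\zeta\chi U\Delta n,\qquad b=UU^*h,\qquad\lambda=(1-\zeta)\ell/\rho.$$

Then $\Delta G=a+\lambda b+O(|h|)$ and $\eta|h|/2\le|b|\le|h|$. Condition (16) for $N$ gives $\langle a,h\rangle\ge-\gamma|a||b|$. Since $|a|\le|\Delta G|+\lambda|b|+C|h|$,

$$\langle\Delta G,h\rangle\ge-\gamma|\Delta G|\,|h|+(1-\gamma)\lambda|b|^2-C|h|^2.$$

For small $\rho$ the second term exceeds $C|h|^2$, and (16) holds with the same $\gamma$.

Suppose next that $\mu(x)>0$. Then $|v(x)|=\rho\chi(x)$, $|v(x')|\le\rho\chi(x')$ and $\mu(x)\le C|h|$. Since $w=v+\mu v/\rho$,

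$$\langle\Delta v,\Delta w\rangle=|\Delta v|^2+\frac{\mu(x)}\rho\langle\Delta v,v(x)\rangle\ge(\eta^2-C\rho)|h|^2 .$$

Moreover $|w(x)|\ge\rho/2$ and $n(x)=\hat w(x)$. If $|w(x')|\ge\rho^2$, then $\langle\Delta n,\Delta w\rangle\ge0$. Otherwise $\langle\Delta n,\Delta w\rangle\ge-2\rho^2$ and $|h|\ge\rho/8$. In both cases $\langle\Delta n,\Delta w\rangle\ge-C|h|^2$. For small $\rho$, (25) yields

$$\ell\langle\Delta G,h\rangle\ge\Big(\frac{\epsilon^2\eta^2}{4\rho}-C\Big)|h|^2\ge0.$$

None of the restrictions on $\eta$ and $\rho$ depends on $N$. ∎

*Proof of Theorem 2.* Formula (20) has the form

$$(\mathcal RN)(x)=A_1(x)+A_2(x)N(A_3(x)),$$

where $A_1,A_2,A_3$ are Lipschitz and independent of $N$, and $A_2(x)$ is a linear operator of norm at most $\theta$. So $\mathcal R$ is a contraction of $\mathcal N$. Let $N$ be its fixed point, and put

$$\omega(s)=\sup\{|N(x)-N(x')|:|x-x'|\le s\}\le2.$$

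For some $K\ge2/\theta$ we have $\omega(s)\le\theta\,\omega(Ks)+Ks$. Induction gives

$$\theta^{-j}\omega(K^{-j})\le2+K\sum_{i=1}^j(\theta K)^{-i}\le2+K.$$

Thus $N$ is Hölder continuous with exponent $\log(1/\theta)/\log K$. The map $G(x)=N(8x/\eta)$ has all the stated properties. ∎

## 4. Applications

**Approximate fixed points.** Let $T$ map the closed unit ball of $X$ into itself, and let $f=I-T$ satisfy (3) and (4) with $p>p(\gamma)$. Then $\inf\|x-T(x)\|=0$.

Indeed, for $\lambda\ge1/\sigma$, Theorem 1 gives a zero $x_\lambda$ of $f+\lambda I$. For any $\lambda>0$, such a zero has norm at most $1/(1+\lambda)$. Theorem 1 on $\bar U(x_\lambda,\lambda/(1+\lambda))$ then gives a zero of $f+\lambda'I$ whenever

$$0\le\lambda-\lambda'\le\frac{\sigma\lambda'\lambda}{1+\lambda}.$$

Repeating this step we reach every $\lambda>0$, and $\|f(x_\lambda)\|\le\lambda$.

For every $\gamma>0$ the conclusion fails in $\ell^2$ when the exponent is small. With $G$ from Theorem 2, the map $T=I-\frac12G$ sends the unit ball into itself and moves each point by at least $\frac14$.

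**Expanding maps.** Nirenberg [14] asked whether a continuous map $T$ of a Hilbert space with $\|T(x)-T(y)\|\ge\|x-y\|$ and $T(0)=0$ must be onto if it maps a neighbourhood of $0$ onto a neighbourhood of $0$. Ives and Preiss [10] showed that it need not be.

Theorem 2 gives counterexamples which are also locally Hölder continuous and satisfy (3) with arbitrarily small $\gamma$. Take $\|z\|=1$ and

$$T(x)=\sigma^{-1}\big(x+G(z+x)-G(z)\big).$$

This map is expanding by (7), is a diffeomorphism near $0$, and omits a ball. On the other hand, Theorem 1 shows that an expanding map which satisfies (3) and is locally Hölder continuous with exponent $p>p(\gamma)$ has open and closed range. Such a map is therefore onto.

**An example.** In $L^2((0,1);\mathbb C)$, regarded as a real space, let

$$F(u)=Au-b,\qquad G(u)=i\,c\,|u|^{-1/2}u,$$

where $c\ne0$ is any bounded measurable real function and $\|A-I\|<7/9$. The operator $G$ is Hölder continuous with exponent $1/2$. It is Lipschitz on no ball, so the hypotheses of [2] and [8] fail. Moreover, $G+\lambda I$ is monotone for no $\lambda$.

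Away from $0$, the planar map $z\mapsto|z|^{-1/2}z$ has a symmetric positive Jacobian with eigenvalue ratio $2$. It therefore turns increments by at most $\phi=\arcsin\frac13$. By the Cauchy–Schwarz inequality, $G$ turns increments by at most $\frac\pi2+\phi$. The operator $A^{-1}$ turns vectors by at most $\arcsin\|A-I\|<\frac\pi2-2\phi$.

Hence $A^{-1}G$ satisfies (3) with $\sigma>1/3$, that is, with $p(\gamma)<1/2$. Theorem 1 applies on every ball, with $m=\sigma$. For every $b$ the equation has a unique solution, and iteration (14) with $\theta=1/7$ converges to it from any starting point, using only values of $F+G$ and solutions of linear systems with $A$.
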